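# Kidney Exchange with Long Cycles: Entropy Formulas for the Optimum and the Linear Programming Bound in Sparse Random Pools

Claude

*Autonomous unpublished manuscript*

**Abstract.** When patients are hard to match, a cap on the length of exchange cycles costs transplants and lowers the score on other allocation criteria. We determine this cost in sparse random pools of $n$ patient–donor pairs of finitely many types, without chains, for caps $K$ of order $\ln n$. For any fixed number of criteria given by bounded arc weights, the attainable scores are, up to $o(n)$, those of the uncapped assignment problem with one extra convex constraint: the Bethe entropy must be at least $(\ln n)/K$ per transplant. The optimal value can therefore be computed to within $\varepsilon n$ in polynomial time, although our proof does not find an optimal exchange efficiently. We also determine the linear programming bound used in branch-and-price, up to an arbitrarily small relative change in the cap. It obeys the same formula with Shannon entropy in place of Bethe entropy. As a consequence, this bound is off by a linear amount whenever both the optimum and the cost of the cap are linear in $n$. Its ratio to the optimum can be arbitrarily large, even in homogeneous random pools.

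*Keywords:* kidney exchange; multicriteria optimization; cycle formulation; random graphs; Bethe entropy

## 1. Introduction

In a barter exchange, goods change hands along cycles, so that everyone who gives also receives. Kidney exchange is the leading example. Its participants are patients with a willing but incompatible donor, and each donor in a cycle gives to the next patient. The operations in a cycle take place together, so programs impose a cap $K$ on cycle length. Clearing the market is NP-hard for every fixed $K\ge3$, whereas without a cap it is an assignment problem (Abraham et al. 2007).

If blood types are the only obstacle, a small cap is harmless (Roth et al. 2007). Glorie et al. (2014) argue that this changes when many patients are hard to match or when several criteria are used. They develop a branch-and-price algorithm for long cycles and chains and for criteria that are linear in the arcs. It relies on two upper bounds: the uncapped assignment problem and the linear programming (LP) relaxation of the cycle formulation. For cycles, their pricing method makes the latter solvable in polynomial time for every $K$. (Pricing chains was later shown to be NP-complete by Plaut et al. 2016.) Their work leaves two basic questions. What does a given cap cost on each criterion? And does the LP bound measure that cost correctly?

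We answer both questions for sparse random pools, in which each patient has a bounded expected number of compatible donors. Here caps much smaller than $\ln n$ allow only $o(n)$ transplants, so we study caps of order $\ln n$. The answer has a simple interpretation. An exchange with $t$ transplants needs at least $t/K$ cycles, and the last arc of each is a coincidence of probability about $1/n$. We show, roughly, that a score survives the cap exactly when the realized pool offers at least $n^{t/K}$ ways to reach it without the cap.

Earlier work on sparse pools shows that longer cycles and chains help, and bounds their benefit (Ashlagi et al. 2012, Ding et al. 2018). Sharp asymptotics are known for a single longest cycle, both in random digraphs of large average degree (Krivelevich et al. 2013, Anastos and Frieze 2022) and in undirected random graphs of any constant average degree (Bai et al. 2026).

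The closest result is that of Kahn et al. (2017), who find the logarithmic length at which a random cubic graph can be partitioned into cycles of equal length. Their threshold expresses the same balance between counting and coincidences, in an unweighted setting where all nodes look alike and all are covered. In an exchange pool the degrees and weights vary, and the set of patients served is part of the decision. We therefore count exchanges in the realized graph rather than in expectation. A related entropy criterion was proposed nonrigorously for multi-index matching by Martin et al. (2004).

Our contributions are as follows. Each holds with high probability in the model of §2.

1. We characterize the attainable score vectors, up to $o(n)$, by a convex program with a Bethe entropy constraint (Theorem 1). Targets on several criteria can then be tested in polynomial time with tolerance $\varepsilon n$ (Corollary 1).
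2. We characterize the LP bound of the cycle formulation by the same program with a Shannon entropy constraint, up to $o(n)$ and an arbitrarily small relative change in $K$ (Theorem 2).
3. We show that the LP bound exceeds the optimum by $\Omega(n)$ whenever the optimum and the cost of the cap are both $\Omega(n)$ (Corollary 2). For homogeneous pools of large average degree we obtain explicit values, whose ratio is unbounded (Corollary 3).

Section 2 introduces the model and the two entropies. Section 3 counts uncapped exchanges. Section 4 determines the optimum, §5 determines the LP bound, and §6 concludes.

## 2. A Sparse Kidney Exchange Model

### 2.1. Problem Definition

**Definition 1.** A *sparse pool* is a random digraph $D=(N,A)$ on $n$ patient–donor pairs. Each pair has one of finitely many types, and the share of type $i$ tends to $\alpha_i>0$. For distinct pairs $u,v$ of types $i,j$, the arc $(u,v)$ is present independently with probability $\kappa_{ij}/n$. The matrix $\kappa$ is fixed, nonnegative, nonzero, and irreducible. Its largest entry is $\kappa^*$.

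As in the generator of Saidman et al. (2006), types can record blood groups and sensitization levels, and crossmatches are independent. Zero entries of $\kappa$ express blood type incompatibility.

**Definition 2.** A *partial exchange* is a set of arcs forming node-disjoint cycles and paths. Its *defect* is its number of paths. An *exchange* is a partial exchange of defect zero, and a *$K$-exchange* is an exchange whose cycles have length at most $K$.

We identify arc sets with their incidence vectors and write $|x|=\sum_a x_a$. Throughout,
$$h:=\frac{\ln n}{K}$$
is assumed to converge to a positive finite constant.

**Definition 3.** There is a fixed number $r$ of *criteria*. Every potential arc $a$ has a weight vector $w_a\in[0,1]^r$, chosen arbitrarily before the arcs are drawn. The *score* of $x\in\mathbb R^A$ is $w(x)=\sum_a w_ax_a$. The first coordinate of each $w_a$ is $1$, so the first criterion counts transplants.

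We do not model chains. With $n_U$ unspecified donors and chain cap $L$, chains change each score by at most $n_UL$, so our results remain valid if $n_UL=o(n)$.

### 2.2. Relaxations

The *assignment polytope* is
$$P=\Big\{x\in\mathbb R_+^A:\ s_u:=\sum_v x_{uv}=\sum_v x_{vu}\le1\quad\forall u\in N\Big\}.$$
Let $G$ be the bipartite graph of donors and patients with one edge for each arc and one edge from each donor to his or her own patient. Exchanges correspond to perfect matchings of $G$. A point $x\in P$ corresponds to the fractional perfect matching that gives the own edge of $u$ the value $1-s_u$. Hence $P$ is the convex hull of the exchanges. The arcs of any matching of $G$ form a partial exchange whose defect is at most the number of unmatched patients.

For a single criterion $f$, let $z^{IP}$ be its maximum over $K$-exchanges and $z^\infty$ its maximum over $P$. With $C(K)$ the set of cycles of length at most $K$, the LP bound of the cycle formulation is
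$$z^{LP}=\max\Big\{\sum_{c\in C(K)}f(c)\chi_c:\ \chi\ge0,\ \sum_{c\ni u}\chi_c\le1\quad\forall u\in N\Big\}.$$
Thus $z^{IP}\le z^{LP}\le z^\infty$.

**Definition 4.** Let $\beta(t)=-t\ln t+(1-t)\ln(1-t)$. The *Shannon entropy* and the *Bethe entropy* of $x\in P$ are
$$H(x)=\sum_{(u,v)\in A}x_{uv}\ln\frac{s_u}{x_{uv}},\qquad S(x)=\sum_{a\in A}\beta(x_a)+\sum_{u\in N}\beta(1-s_u).$$

The function $H$ is concave and homogeneous of degree one, and $0\le H\le|A|$. Vontobel (2013) proved that $\sum_{ij}\beta(x_{ij})$ is concave on the doubly stochastic matrices. Hence $S$ is concave on $P$.

**Lemma 1.** *For $x\in P$ and $\theta\in[0,1]$,*
$$H(x)-S(x)\ge\frac{H(x)^2}{2|A|},\qquad S(\theta x)\ge\theta S(x)+\theta(1-\theta)\big(H(x)-S(x)\big).$$

*Proof.* Let $\psi(t)=t+(1-t)\ln(1-t)=\sum_{j\ge2}t^j/(j(j-1))$. Then
$$H(x)-S(x)=\sum_u\Big(\psi(s_u)-\sum_v\psi(x_{uv})\Big)=\sum_u\sum_{j\ge2}\frac{s_u^j-\sum_vx_{uv}^j}{j(j-1)}.\tag{1}$$
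All terms are nonnegative, and replacing $x$ by $\theta x$ multiplies each by at most $\theta^2$. This gives the second inequality.

The terms with $j=2$ sum to $\frac12\sum x_{uv}(s_u-x_{uv})$. Since $\ln(1+t)\le\sqrt t$, we have $H(x)\le\sum\sqrt{x_{uv}(s_u-x_{uv})}$. The Cauchy–Schwarz inequality now gives the first inequality. □

### 2.3. Conventions

We write *whp* for "with probability tending to one." In expressions that display a small parameter, such as $O(\gamma)n$ or $O(n/k)$, the implied constant depends only on the model. Elsewhere it may depend on all fixed parameters.

Routine moment calculations give the following properties whp, for some constant $c_0>0$.

- The squared degrees sum to $O(n)$, and all degrees are at most $\ln n$.
- At most $\sqrt n$ nodes lie on *short cycles*. By this we mean cycles of length at most $c_0\ln n$ in the underlying undirected multigraph.

In particular $|A|=O(n)$, and the nodes of degree above a large constant $\Delta$ meet an arbitrarily small fraction of the arcs.

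We use two consequences repeatedly. For every $\gamma>0$ there is $\eta>0$ such that $A$ has at most $e^{\gamma n}$ subsets of size at most $\eta n$, and such that changing $x$ by $\eta n$ in $\ell_1$ norm changes $H$ and $S$ by at most $\gamma n$.

## 3. Counting Uncapped Exchanges

### 3.1. Repairing Partial Exchanges

Removing one pair can destroy a long cycle. We show that such damage can always be repaired cheaply. For $U,R\subseteq N$, let $\Gamma(U,R)$ be the set of nodes reachable from $U\setminus R$ in $D-R$.

**Lemma 2.** *There is $\rho\ge0$ with the following property. For every $\gamma>0$ there is $\eta>0$ such that, whp, for all $U,R$ of size at most $\eta n$, the number $|\Gamma(U,R)|$ is within $\gamma n$ of either $0$ or $\rho n$.*

*Proof.* For nonnegative vectors $\sigma$ indexed by types, let $F(\sigma)_j=\alpha_j(1-\exp(-\sum_i\sigma_i\kappa_{ij}))$. By irreducibility, a nonzero fixed point of $F$ is strictly positive. There is at most one. Indeed, if $\sigma,\sigma'$ are two such points and $\theta=\min_j\sigma_j/\sigma'_j<1$, then $\sigma\ge F(\theta\sigma')>\theta\sigma'$ in every coordinate, which is a contradiction. Let $\rho$ be the coordinate sum of this fixed point, or $0$ if there is none.

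Fix $U$ and $R$. For each type, draw a sequence of independent out-neighborhoods, and hand them out in order as nodes of that type are explored. By Hoeffding's inequality, the following holds with probability $1-e^{-\Omega(\zeta^2n)}$, simultaneously for the polynomially many count vectors $\sigma n$: the union of the first $\sigma_in$ neighborhoods of every type $i$ contains $(F(\sigma)_j\pm\zeta)n$ nodes of each type $j$.

The set $\Gamma(U,R)$ differs from the union for its own count vector only within $U\cup R$. That vector therefore satisfies $\|\sigma-F(\sigma)\|_\infty\le\zeta+2\eta$. For small $\zeta$ and $\eta$, compactness places it within $\ell_1$ distance $\gamma$ of a fixed point. If $\eta$ is small in terms of $\zeta$, a union bound covers all $U$ and $R$. □

**Lemma 3.** *For every $\gamma>0$ there is $\eta>0$ such that the following holds whp. For every partial exchange $X$ of defect at most $\eta n$ and every $R$ with $|R|\le\eta n$, there is an exchange $M$ in $D-R$ with $|M\triangle X|\le\gamma n$.*

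*Proof.* It suffices to obtain the bound $4\gamma n$. Let $\eta_0$ be given by Lemma 2, set $J=8/\eta_0$, and take $\eta$ much smaller than $\eta_0$ and $\gamma/J$. Delete $R$ from $X$. This removes at most $2\eta n$ arcs and leaves at most $2\eta n$ paths. Let $V$ be the set of nodes on these paths. If $|V|\le\gamma n$, we simply drop the paths.

Otherwise, give each arc of $D-R$ the value $c_a=1$ if $a\in X$ and $c_a=-1$ if not. Let $M$ be an exchange of maximum value, and note that this value is $|X|-|M\triangle X|$. By LP duality there are $y\ge0$ and $\phi$ such that
$$\sum_vy_v=|X|-|M\triangle X|\le n,\qquad c_{uv}\le y_v+\phi_u-\phi_v\quad\text{for all arcs of }D-R.\tag{2}$$
Every arc of $D-R$ leaving $\{\phi\le\theta\}$ ends in $B_\theta=\{v:\theta<\phi_v\le\theta+1+y_v\}$. Moreover, $\int|B_\theta|\,d\theta\le2n$.

Let $\theta_0$ be the least level such that more than $\gamma n$ nodes of $V$ have $\phi\le\theta_0$. Choose $\theta\in[\theta_0,\theta_0+J]$ with $|B_\theta|\le\eta_0n/4$. The nodes of $V$ with $\phi\le\theta$ form at most $2\eta n+|B_\theta|$ subpaths. Let $U$ be the set of their first nodes. The set $\Gamma(U,R\cup B_\theta)$ contains these subpaths and lies in $\{\phi\le\theta\}$. By Lemma 2 it has at least $(\rho-\gamma)n$ nodes.

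Now add the first nodes of all paths of $X$ to $U$, obtaining $U'$. The set $\Gamma(U',\varnothing)$ contains both $V$ and the previous set, and it has at most $(\rho+\gamma)n$ nodes. So at most $2\gamma n$ nodes of $V$ have $\phi>\theta$.

Trim each path to the part between its first and last node with $\phi\in[\theta_0,\theta]$. This removes at most $3\gamma n$ arcs. Summing the inequalities in (2) over the remaining arcs of $X$ gives
$$|X|-3\gamma n\le\sum_v y_v+2\eta nJ.$$
Hence $|M\triangle X|\le3\gamma n+2\eta Jn$. □

### 3.2. Bethe Entropy

It is known that the Bethe formula counts matchings in locally tree-like graphs (see Lelarge 2017). We derive the version we need from the contraction argument of Bayati et al. (2007), and use Lemma 3 to pass to exchanges.

**Lemma 4.** *For every $\gamma>0$ there is $\eta>0$ such that the following hold whp.*

*(a) For every nonempty family $\mathcal F$ of partial exchanges of defect at most $\eta n$, there is $x\in P$ within $\ell_1$ distance $\gamma n$ of the mean of $\mathcal F$ such that $\ln|\mathcal F|\le S(x)+\gamma n$.*

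*(b) For every $x\in P$ and every $R$ with $|R|\le\eta n$, at least $e^{S(x)-\gamma n}$ exchanges $M$ in $D-R$ satisfy $\|w(M)-w(x)\|_\infty\le\gamma n$.*

*Proof.* Fix a small $\zeta>0$. Delete at most $\zeta n$ edges of $G$ to obtain a graph $G^\circ$ with degrees at most a constant $\Delta$ and girth above $c_0\ln n$. Choose $\xi\le\zeta$ with $\xi\ln(\Delta/\xi)\le\zeta$. Given $x\in P$, define on $G^\circ$
$$y_e=(1-2\xi)x_e+\frac\xi\Delta,\qquad \bar y_u=1-\sum_{e\ni u}y_e\ge\xi,\qquad\lambda_{uv}=\frac{y_{uv}(1-y_{uv})}{\bar y_u\bar y_v}.$$
Let $S^\circ(y)=\sum_e\beta(y_e)-\sum_u\bar y_u\ln\bar y_u$. Since $\sum_u\bar y_u=O(\zeta)n$, the quantity $|S^\circ(y)-S(x)|/n$ is small when $\zeta$ is small.

Let $Q$ be a random matching of $G^\circ$, chosen with probability $Z^{-1}\prod_{e\in Q}\lambda_e$. We claim that, uniformly in $x$,
$$\Pr(e\in Q)=(1+o(1))y_e,\qquad\ln Z=S^\circ(y)+\sum_ey_e\ln\lambda_e+o(n),\tag{3}$$
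and that linear functions of $Q$ with bounded coefficients have variance $o(n^2)$.

The probability $p(u,G')$ that $u$ is unmatched in a subgraph $G'$ satisfies
$$p(u,G')^{-1}=1+\sum_v\lambda_{uv}\,p(v,G'-u).$$
Degrees and activities are bounded, so this recursion is a strict contraction in the maximum norm of the logarithms. Conditioning on an edge deletes its two ends, so distant edges are asymptotically uncorrelated. This gives the variance bound.

The numbers $p_{u\to v}=\bar y_u/(1-y_{uv})$ satisfy the tree recursion $p_{u\to v}^{-1}=1+\sum_{v'\ne v}\lambda_{uv'}p_{v'\to u}$. By contraction and the girth bound, the odds of $e=uv$ are
$$\lambda_e\,p(u,G^\circ-e)\,p(v,G^\circ-u)=(1+o(1))\lambda_e\,p_{u\to v}\,p_{v\to u}=(1+o(1))\frac{y_e}{1-y_e}.$$
This proves the first part of (3). It remains true, uniformly, when $y$ is replaced by $\theta y$ for $0<\theta\le1$, with corresponding activities $\lambda_e(\theta)$.

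Since $\partial S^\circ/\partial y_e=-\ln\lambda_e$, the $\theta$-derivatives of $\ln Z$ and of $S^\circ(\theta y)+\sum_e\theta y_e\ln\lambda_e(\theta)$ are
$$\sum_e\Pr(e\in Q)\,(\ln\lambda_e)'(\theta)\qquad\text{and}\qquad\sum_e\theta y_e\,(\ln\lambda_e)'(\theta).$$
These differ by $o(n)$, because $(\ln\lambda_e)'(\theta)$ is bounded by a constant times $1/\theta$. Both functions vanish as $\theta\to0$, which proves the claim.

(a) Repair a uniformly random member of $\mathcal F$ by Lemma 3, with accuracy much smaller than $\gamma n$. The resulting random exchange has entropy at least $\ln|\mathcal F|-\gamma n/2$. Let $x\in P$ be its mean. Restricting it to $G^\circ$ loses entropy at most $\zeta n$. By the Gibbs inequality and (3), the remaining entropy is at most
$$\ln Z-\sum_ex_e\ln\lambda_e=S^\circ(y)+\sum_e(y_e-x_e)\ln\lambda_e+o(n)\le S^\circ(y)+O(\zeta)n.$$
For small $\zeta$ this gives (a).

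(b) By Chebyshev's inequality, with probability at least $1/2$ the size of $Q$, its score, and $\sum_{e\in Q}\ln\lambda_e$ are all within $o(n)$ of their means. By (3), each such $Q$ has probability $e^{-S^\circ(y)+o(n)}$. So there are at least $e^{S^\circ(y)-o(n)}$ of them.

Each leaves $O(\zeta)n$ patients unmatched and has score $w(x)\pm O(\zeta)n$. Repair each one into $D-R$ by Lemma 3. If the accuracy of the repair, and then $\zeta$, are small enough, this map is at most $e^{\gamma n/2}$-to-one. This gives (b). □

## 4. The Optimum Under a Cycle Cap

### 4.1. Links

We will cut uncapped exchanges into paths and join the paths through a small set of reserved pairs.

**Lemma 5.** *For every $\eta>0$ there are constants $\delta>0$ and $\ell_0$, a deterministic set $R$ of at most $\eta n$ nodes, and a random set $W$ of ordered pairs from $N\setminus R$, called links, with the following properties.*

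- *The set $W$ is independent of $D-R$ and contains each ordered pair independently with probability $p=\delta/n$.*
- *Whp, the links $(u,v)\in W$ are realized by internally disjoint paths of $D$ from $u$ to $v$, each with at most $\ell_0$ internal nodes, all in $R$.*

*Proof.* For each ordered pair of types $(i,j)$, irreducibility gives a sequence $i,i_1,\dots,i_l,j$ with $l\ge1$ along which $\kappa$ is positive. Reserve small linear-sized blocks of nodes of types $i_1,\dots,i_l$, with all blocks disjoint. Greedy matching between consecutive blocks gives $\Omega(n)$ disjoint paths through them whp.

Independently for each path, and with probability bounded away from zero, its first node has an in-neighbor of type $i$ outside $R$ and its last node has an out-neighbor of type $j$ outside $R$. Choose one of each uniformly. This yields $\Omega(n)$ independent uniform pairs of types $(i,j)$. Keeping a Poisson number of them, with a suitable mean $O(\delta)n$, gives the required distribution. For small $\delta$ the supply suffices whp. □

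### 4.2. Assembling Capped Cycles

The next lemma is the main step. Joining paths near their ends with fresh random arcs is a classical device (Ajtai et al. 1981, Krivelevich et al. 2013). For one fixed system of paths, however, the links close far too few cycles of length at most $K$. We therefore choose the paths and the links together. The last step of the proof is the planting argument that Mossel et al. (2022) gave for the spread lemma of Alweiss et al. (2021) and Frankston et al. (2021).

**Lemma 6.** *Fix positive $\Delta,\gamma,\varepsilon,\delta,\ell_0$. Let $D^\circ$ be a digraph on at most $n$ nodes, with degrees at most $\Delta$ and no short cycles. Let $\mathcal F$ be a family of exchanges in $D^\circ$, each with $t$ arcs, such that*
$$\ln|\mathcal F|\ge ht+\gamma n.$$
*Let $W$ contain each ordered pair of nodes independently with probability $p=\delta/n$. Then whp there are $X\in\mathcal F$ and disjoint cycles that consist of all but $\varepsilon n$ arcs of $X$ and $o(n)$ links of $W$. Each cycle has length at most $K$ when a link is counted as $\ell_0+1$ arcs.*

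*Proof.* The hypothesis forces $t=\Omega(n)$. Let $k$ be a large constant and put
$$\ell=\lfloor K/k\rfloor-\ell_0,\qquad b=\lceil\ell^{2/3}\rceil,\qquad m=\Big\lfloor\frac1k\Big(\frac t\ell-\frac n{c_0\ln n}\Big)\Big\rfloor,\qquad q=km.$$
Then $q=\Theta(n/\ln n)$ and $m\le(1+o(1))t/K$.

**Step 1: Regularizing the family.** Every $X\in\mathcal F$ has at most $n/(c_0\ln n)$ cycles. It therefore contains $q$ disjoint paths of $\ell$ nodes, which we call *segments*. The *core* of a segment is obtained by dropping $b$ nodes at each end.

Only $O(n/k)$ arcs of $X$ lie outside the cores. For large $k$ there are thus at least $|\mathcal F|e^{-\gamma n/4}$ distinct systems of cores. Keep one $X$, with its segments, for each system. The set of first nodes of the cores has at most $\binom nq=e^{o(n)}$ possible values. Keep the most frequent value and use it to index the segments. Each remaining member is now a sequence of cores $(X_1,\dots,X_q)$, with at most $\Delta^\ell$ choices for each entry.

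View these sequences as the leaves of a tree and apply standard dyadic pigeonholing from the last level upward. At each level, keep the nodes whose number of children lies in the dyadic range carrying the most leaves, and prune them to equal numbers of children. The total loss is a factor $O(\ell)^q=e^{o(n)}$. Afterward every prefix of length $i-1$ has the same number $e^{g_i}$ of continuations, where
$$\sum_ig_i\ge m\ln n+\gamma n/2,\qquad 0\le g_i\le g^*:=\ell\ln\Delta.$$

Write $g(I)=\sum_{i\in I}g_i$. Let $X,X'$ be independent uniform members of the pruned family, and let $I=\{i:X_i=X_i'\}$. For each fixed $I_0$ we have $\Pr(I\supseteq I_0)\le e^{-g(I_0)}$. Hence
$$\mathbb E\,e^{g(I)}\le2^q.\tag{4}$$

Sort the indices by $g_i$ and split them into $k$ consecutive groups of size $m$. A set containing one index from each group has weight at least $\frac1m\sum_i g_i-g^*$. For large $k$ we have $5g^*\le\gamma K/3$, and so
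$$g(I_0)\ge\ln n\quad\text{whenever }I_0\text{ meets at least }k-4\text{ groups.}\tag{5}$$

**Step 2: A random design.** Choose $X$ uniformly from the pruned family. In each segment, independently choose a uniform *entry* among its first $b$ nodes and a uniform *exit* among its last $b$ nodes. Using independent uniform permutations of the groups, arrange the segments in $m$ *rows*, each with one segment from every group. In each row, link the exit of every segment to the entry of the next, cyclically. Let $\Lambda$ be the resulting set of $q$ links. A row whose links all lie in $W$ gives a cycle of the required length.

Let $\Lambda'$ come from an independent copy of the design. We will show that
$$\xi:=\mathbb E\big[p^{-|\Lambda\cap\Lambda'|};\ |\Lambda\cap\Lambda'|>\varepsilon m/2\big]=o(1).\tag{6}$$

Condition on $X$, $X'$, and all entries and exits. Call a set $\Sigma$ of $s$ links *admissible* if each of the events $\Sigma\subseteq\Lambda$ and $\Sigma\subseteq\Lambda'$ has positive probability. Let $c$ and $c'$ be the numbers of complete rows that $\Sigma$ forms in the two copies.

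In the first copy, $\Sigma$ joins the segments into $q-s+c$ components, each of which must lie within one row. Therefore
$$\Pr(\Sigma\subseteq\Lambda)\le\frac{m^{q-s+c}}{(m!)^k}\le e^{O(q)}q^{c-s}.\tag{7}$$
The same bound holds for $\Lambda'$ with $c'$ in place of $c$.

**Step 3: Counting overlaps.** We claim that, for any fixed sets of $s$ tails and $s$ heads,
$$\sum_{\Sigma\text{ admissible}}q^{c+c'}\le e^{O(q)}\,q^s\,e^{g(I)}.\tag{8}$$

Define an injective partial map $\pi$ on exits as follows. From an exit of the first copy, go to the entry of its segment. From that entry, go to the corresponding exit of the second copy. The map $\pi$ does not depend on $\Sigma$.

If $\pi(u)=u$, the two entry-to-exit paths have the same ends. They coincide because $2\ell<c_0\ln n$. This common path contains exactly one of the indexing nodes, so the two segments have the same index and the same core. Thus every fixed point of $\pi$ has its index in $I$.

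Given $\Sigma$, form a multigraph whose vertices are the $c+c'$ complete rows and one extra vertex $*$. Each link is an edge joining its complete row in the first copy to its complete row in the second, with $*$ standing in for a missing row. Call a component *closed* if it does not contain $*$. A closed component has the same number $a$ of rows from each copy, and it has $j=ka$ links. Its set of tails is a union of cycles of $\pi$ and determines its set of heads. We call a closed component

- *large* if $j>\ln n$;
- *tight* if it is not large and one of its rows in the first copy has at most four exits not fixed by $\pi$;
- *loose* otherwise.

There are at most $q/\ln n$ large components. By (5), there are at most $g(I)/\ln n$ tight ones. Their total number $\nu$ therefore satisfies
$$q^\nu\le e^{q+g(I)}.\tag{9}$$

*Loose components.* Choose the set of tails lying in loose components, in at most $2^q$ ways, and let $j_0$ be its size. List these components in order of their smallest tail.

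A loose component has at least $5a$ tails not fixed by $\pi$. Its tails therefore form $z\le j-5a/2$ cycles of $\pi$. Given its smallest tail, $j$, and $z$, the number of possibilities is at most
$$\binom q{z-1}j!\le q^j(j/q)^{j-z+1}\le q^j\Big(\frac{\ln n}{q}\Big)^{5a/2}.$$
Multiplying by its weight $q^{2a}$ in (8) and summing over $z\le\ln n$ gives at most $q^j$ for large $n$. There are at most $2^q$ sequences of component sizes. So the loose components contribute a factor of at most $2^qq^{j_0}$.

*Other components.* Take a spanning forest of the rest of the multigraph, with $j_1$ edges. This part has $j_1+\nu$ rows. Root each tree, using $*$ as the root of its own tree. For every tail, record whether its link is in the forest and, if so, to which copy its child row belongs. Also record the heads of the $s-j_0-j_1$ links outside the forest. There are at most $3^qq^{s-j_0-j_1}$ such records.

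The record determines the forest links. Indeed, a deepest unknown forest link is the only unknown link of its child row. We can find a link with this property by tracing backward from each marked tail, in the indicated copy, until one trace passes $k-1$ known links. The unknown link must close that row. We then repeat.

By (9), the total weight of these configurations is at most $3^qq^{s-j_0}e^{q+g(I)}$. Summing over $j_1$ and over the choice of loose tails proves (8).

We now remove the conditioning. Given $X$, $X'$, and the first copy, any specified $s$ exits and $s$ entries recur in the second copy with probability at most $b^{-2s}$. There are at most $4^q$ ways to specify them. Combining this with (4), (7), and (8) gives
$$\Pr(|\Lambda\cap\Lambda'|=s)\le e^{O(q)}(qb^2)^{-s}.$$
Since $pqb^2=\Theta((\ln n)^{1/3})\to\infty$ and $q=km$, summing over $s>\varepsilon m/2$ proves (6).

**Step 4: Planting.** Take $\Lambda$ independent of $W$ and let $Y=W\cup\Lambda$. The density of the law of $Y$ with respect to that of $W$ is $Z(Y)=p^{-q}\Pr(\Lambda'\subseteq Y\mid Y)$. Hence $\Pr(Z(Y)\le\sqrt\xi)\le\sqrt\xi$.

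The part of $Z(Y)$ coming from designs with $|\Lambda'\cap\Lambda|>\varepsilon m/2$ has expectation $\xi$. It therefore exceeds $\sqrt\xi$ with probability at most $\sqrt\xi$. So whp some design has $\Lambda'\subseteq Y$ and $|\Lambda'\cap\Lambda|\le\varepsilon m/2$.

At most $\varepsilon m/2$ links of this design lie outside $W$. Discard the rows containing them. The remaining rows miss at most $\varepsilon n/2+O(n/k)\le\varepsilon n$ arcs of the design's exchange. □

### 4.3. The Attainable Scores

**Theorem 1.** *Let $D$ be a sparse pool and let $h=(\ln n)/K$ tend to a positive constant. For every $\varepsilon>0$ the following hold whp.*

*(a) For every $K$-exchange $M$ there is $x\in P$ with $S(x)\ge h|x|$ and $\|w(x)-w(M)\|_\infty\le\varepsilon n$.*

*(b) For every $x\in P$ with $S(x)\ge h|x|$ there is a $K$-exchange $M$ with $\|w(x)-w(M)\|_\infty\le\varepsilon n$.*

*In particular, for each criterion $f$,*
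$$z^{IP}=\max\{f(x):x\in P,\ S(x)\ge h|x|\}+o(n)\quad\text{whp}.$$

*Proof.* We use the following consequence of Lemma 1. There is $c=c(\varepsilon)>0$ such that, if $|x|\ge\varepsilon n/2$ and $S(x)\ge h|x|-cn$, then $x'=(1-\varepsilon/4)x$ satisfies
$$S(x')\ge h|x'|+cn.\tag{10}$$
Let $\gamma$ be much smaller than $c$ and $\varepsilon$. Divide $[0,n]^r$ into a bounded number of cells of side at most $\gamma n$.

(a) Fix a cell. Let $t$ be the least value of its first coordinate and let $j=\lceil t/K\rceil=o(n)$. Let $\mathcal F(D)$ be the family of partial exchanges in $D$ that have defect $j$ and score within $j$ of the cell.

A $K$-exchange with score in the cell has at least $j$ cycles. Delete one arc from each of $j$ of them, both from the exchange and from $D$. This gives a graph $D^-$ and a member $X\in\mathcal F(D^-)\subseteq\mathcal F(D)$. The pair $(D^-,X)$ determines $D$, because the deleted arcs are those that close the paths of $X$. Also $\Pr(D)\le(2\kappa^*/n)^j\Pr(D^-)$. Summing over the pairs $(D^-,X)$ shows that, for every $B$,
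$$\Pr\big(\text{some }K\text{-exchange has score in the cell, and }|\mathcal F(D)|\le B\big)\le B\,(2\kappa^*/n)^j.$$
For $B=e^{ht-\gamma n}$ this is $o(1)$.

Thus whp every cell containing the score of a $K$-exchange $M$ has $\ln|\mathcal F(D)|\ge ht-\gamma n$. Lemma 4(a) gives $x\in P$ with $w(x)=w(M)\pm O(\gamma)n$ and $S(x)\ge h|x|-O(\gamma)n$. If $|x|<\varepsilon n/2$, replace $x$ by $0$. Otherwise apply (10).

(b) Take $\eta$ from Lemma 4, and take $R$ and $W$ from Lemma 5 with $|R|\le\eta n/2$. Obtain $D^\circ$ from $D-R$ by deleting its nodes on short cycles and its nodes of degree above $\Delta$. For large $\Delta$, at most $\eta n$ nodes are removed in total whp. The graph $D^\circ$ is independent of $W$.

For each cell, consider the exchanges in $D^\circ$ with score in that cell, and keep those with the most frequent number of arcs. Apply Lemma 6, with accuracy $\varepsilon/4$, to each of these boundedly many families that satisfies its hypothesis. Whp all the applications succeed.

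Now let $x\in P$ satisfy $S(x)\ge h|x|$. If $|x|<\varepsilon n/2$, take $M=\varnothing$. Otherwise pass to $x'$ as in (10). By Lemma 4(b) and the pigeonhole principle, some cell within $O(\gamma)n$ of $w(x')$ has a family that satisfies the hypothesis of Lemma 6. Replace the links in the resulting cycles by their paths through $R$. This gives a $K$-exchange with score within $\varepsilon n/2+O(\gamma)n\le\varepsilon n$ of $w(x)$. □

**Corollary 1.** *For every fixed $\varepsilon>0$ there is a polynomial-time algorithm with the following property whp, simultaneously for all targets $z\in\mathbb Q^r$. It accepts $z$ if some $K$-exchange has $w(M)\ge z$, and it rejects $z$ if no $K$-exchange has $w(M)\ge z-\varepsilon n\mathbf 1$.*

*Proof.* Use the ellipsoid method to maximize the concave function $S(x)-h|x|$ over $\{x\in P:w(x)\ge z-(\varepsilon n/4)\mathbf 1\}$, to additive accuracy $1$. Accept if this polytope is nonempty and the value found is at least $-1$. Theorem 1(a) gives the first guarantee. Inequality (10) and Theorem 1(b) give the second. □

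The objective propagation constraints of Glorie et al. (2014) are targets of this kind for the criteria of Definition 3. So are participation constraints for a fixed number of transplant centers. The tolerance matters: we make no claim about a strict hierarchy in which a single transplant outweighs all lower criteria.

## 5. The Linear Programming Bound

### 5.1. Shannon Entropy

Fix a criterion $f$, with arc weights $f_a\in[0,1]$, and define
$$\Phi(h')=\max\{f(x):x\in P,\ H(x)\ge h'|x|\}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, for every $\varepsilon>0$, whp*
$$\Phi(h+\varepsilon)-\varepsilon n\le z^{LP}\le\Phi(h-\varepsilon)+\varepsilon n.$$

*Proof of the upper bound.* We construct node prices under which very few cycles have substantially positive reduced cost. A quadratic penalty makes the prices insensitive to any single arc, as in stability arguments from learning theory (Bousquet and Elisseeff 2002).

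Fix constants $\gamma,T,J,\tau>0$. Let $Y(D)$ be the convex set of vectors $y\ge0$ for which some $\phi\in[0,J]^N$ satisfies
$$\sum_{v:(u,v)\in A}\exp\Big(\frac{f_{uv}-y_u+\phi_v-\phi_u}T\Big)\le e^h\qquad\forall u\in N.\tag{11}$$
Let $y(D)$ minimize $\sum_u(y_u+\tau y_u^2)$ over $Y(D)$.

Suppose that $D$ has degrees at most $\ln n$ and that $D^-$ is $D$ without one arc $(u,v)$. Then $Y(D)\subseteq Y(D^-)$. Conversely, raising coordinate $u$ of $y(D^-)$ to at least $1+J+T\ln\ln n$ gives a point of $Y(D)$. The two minima therefore differ by $O((\ln\ln n)^2)$. By strong convexity, $\|y(D)-y(D^-)\|_2=O(\ln\ln n)$. So the total price of any $K$ nodes changes by $o(K)$.

Call $c\in C(K)$ *profitable* if $f(c)-\sum_{u\in c}y_u(D)>2\gamma K$. Deleting one of its arcs leaves a path in $D^-$ along which $\sum(f_{uv}-y_u(D^-))\ge\gamma K$.

Iterating (11) shows that the sum of $\exp(\sum(f_{uv}-y_u)/T)$ over all walks with $j\le K$ arcs from a given node is at most $e^{hj+J/T}\le ne^{J/T}$. Thus every $D^-$ has at most
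$$Kn^2e^{(J-\gamma K)/T}=n^{2-\Omega(1)}$$
such paths. The path and $D^-$ determine $D$, and $\Pr(D)\le(2\kappa^*/n)\Pr(D^-)$. By Markov's inequality, whp there are only $n^{1-\Omega(1)}$ profitable cycles.

These cycles contribute $o(n)$ to any LP solution. Also $\sum_c\chi_c\le\sqrt n+n/(c_0\ln n)$. Hence
$$z^{LP}\le\sum_uy_u(D)+O(\gamma)n.\tag{12}$$

It remains to bound the prices. Extend $H$ to all $x\ge0$ with outflows $s_u\le1$, and let $\operatorname{def}(x)=\sum_u(s_u-\sum_vx_{vu})^+$. For fixed $\phi$, the Gibbs variational formula shows that the least feasible $y_u$ is
$$\max_{x_{u\cdot}\ge0,\ s_u\le1}\ \sum_vx_{uv}\Big(f_{uv}+\phi_v-\phi_u+T\ln\frac{s_u}{x_{uv}}-Th\Big).$$
By the minimax theorem,
$$\min_{y\in Y(D)}\sum_uy_u=\max_x\Big[f(x)+T\big(H(x)-h|x|\big)-J\operatorname{def}(x)\Big].\tag{13}$$
A minimizer in (13) has $y_u\le1+J+T\ln(1+\deg u)$, so its squared norm is $O(n)$. For small $\tau$, the sum in (12) therefore exceeds (13) by at most $\gamma n$.

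The value (13) is $O(n)$-Lipschitz in $T$. Apply (12) on a fine finite grid of $T\in[\gamma,1/\gamma]$, and use the minimax theorem again. Whp there is a single $x$ such that
$$0\le z^{LP}\le f(x)+T\big(H(x)-h|x|\big)-J\operatorname{def}(x)+O(\gamma)n\qquad\forall T\in[\gamma,1/\gamma].$$
Taking $T=\gamma$ gives $z^{LP}\le f(x)+O(\gamma)n$ and $\operatorname{def}(x)=O(n/J)$. Taking $T=1/\gamma$ gives $H(x)\ge h|x|-O(\gamma)n$.

Reduce the inflows that exceed $1$, which changes $x$ by $O(n/J)$, and fill the own edges as far as possible. The result is a fractional matching of $G$ that leaves $O(n/J)$ uncovered. It is the mean of a random partial exchange with expected defect $O(n/J)$. For large $J$, Markov's inequality and Lemma 3 give $x'\in P$ with
$$z^{LP}\le f(x')+O(\gamma)n,\qquad H(x')\ge h|x'|-O(\gamma)n.$$
Let $\gamma$ be small. If $|x'|<\varepsilon n/2$, then $z^{LP}\le\varepsilon n$. Otherwise $H(x')\ge(h-\varepsilon)|x'|$. The upper bound follows in both cases.

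*Proof of the lower bound.* We may assume $\Phi(h+\varepsilon)\ge\varepsilon n$. Construct $R$, $W$, and $D^\circ$ as in Theorem 1(b), with $\eta$ small. Write an optimal point as a mean of exchanges and repair each into $D^\circ$ by Lemma 3. This shows that some $x\in P$ supported on $D^\circ$ satisfies
$$H(x)\ge(h+\varepsilon/2)|x|,\qquad |x|\ge f(x)\ge\Phi(h+\varepsilon)-\varepsilon n/2.$$
Choose $x$ to maximize $f$ on $D^\circ$ subject to the first inequality. It then depends only on $D^\circ$, and we condition on $D^\circ$.

Take a large constant $k$, and $\ell,b$ as in Lemma 6. Consider the stationary Markov chain that starts at $u$ with probability $s_u/|x|$ and moves along $(u,v)$ with probability $x_{uv}/s_u$. Let $\mu$ be the law of its first $\ell$ nodes. These form a simple path $\sigma$, because $D^\circ$ has no short cycles.

Let $e^{-g(\sigma)}$ be the probability of $\sigma$ given its first node. Then $\mathbb Eg=(\ell-1)H(x)/|x|$. Since $\Pr(g>s)\le\Delta^\ell e^{-s}$, truncating $g$ at $2\ell\ln\Delta$ changes its mean by $o(1)$. Split $\mu$ by the quantiles of the truncated $g$ as $\mu=\frac1k\sum_i\mu_i$, and let $g_i$ be the least truncated value on the support of $\mu_i$. As in (5), for large $k$ there is $\varepsilon'>0$ such that
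$$\sum_{j\ne i}g_j\ge(1+\varepsilon')\ln n\qquad\text{for every }i.\tag{14}$$

A *row* $\omega$ now consists of independent segments $\sigma_i\sim\mu_i$, with uniform entries and exits as before, and the set $\Lambda$ of $k$ links joining them cyclically. Call it *proper* if its segments are disjoint. This has probability $1-o(1)$, even given one segment. We need three estimates.

- By stationarity, the entry or the exit of segment $i$ equals a specified node with probability $O(1/n)$.
- Both equal specified nodes with probability at most $O(\Delta^{2b}e^{-g_i}/n)=n^{-1+o(1)}e^{-g_i}$, because the path between them is unique.
- Given $\sigma_i$, its entry or its exit equals a specified node with probability at most $1/b$.

Fix a proper row $\omega$ and draw another row $\omega'$. If $\omega'$ is proper and shares $j$ links with $\omega$, where $0<j<k$, then an end is prescribed in at least $j+1$ of its segments. If $j=k$, both ends of every segment are prescribed. There are only boundedly many patterns of sharing. The three estimates and (14) give
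$$\mathbb E\big[p^{-|\Lambda\cap\Lambda'|};\ \omega'\text{ proper},\ \Lambda\cap\Lambda'\ne\varnothing\big]=O(1/n).\tag{15}$$
If we condition on one segment of $\omega'$, the same expectation is $O(1/b)+n^{-\varepsilon'+o(1)}=o(1)$.

Put $m=|x|/(k\ell)$. Give each proper row with $\Lambda\subseteq W$ the weight $m\Pr(\omega)p^{-k}$. By (15), the total weight divided by $m$ has first and second moments $1+o(1)$. By the conditional version, the same is true of the weight of the rows with $\sigma_i=\sigma$, divided by $m\mu_i(\sigma)$.

Fix a small $\gamma>0$ and discard all rows that use a segment for which this ratio exceeds $1+\gamma$. The expected discarded weight is $o(m)$.

Also discard all rows that use a link of total weight above $1$. Given that a particular row is present, (15) shows that the expected weight on its links is $O(m/n)=o(1)$. So again the expected discarded weight is $o(m)$.

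Replace links by their paths through $R$, so that the remaining rows become cycles in $C(K)$. Nodes of $R$ have load at most $1$. Any other node $u$ has load at most
$$(1+\gamma)\,m\sum_i\mu_i(u\in\sigma)=(1+\gamma)s_u.$$
Dividing all weights by $1+\gamma$ therefore gives a feasible LP solution. Whp, for each $i$, its segment weights are at most $m\mu_i$ and sum to $(1-O(\gamma))m$.

The weights $m\mu_i$ on whole segments have total value $(1-1/\ell)f(x)$, and trimming to entries and exits costs $o(n)$. Hence $z^{LP}\ge f(x)-O(\gamma)n$. □

### 5.2. The Integrality Gap

Theorems 1 and 2 differ only by the term (1), which measures competition among cycles for the same pairs. The LP bound ignores this term.

**Corollary 2.** *For every $\varepsilon>0$ there is $\delta'>0$ such that, whp,*
$$\varepsilon n\le z^{IP}\le z^\infty-\varepsilon n\quad\Longrightarrow\quad z^{LP}\ge z^{IP}+\delta'n.$$

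*Proof.* Let $\gamma\le\varepsilon/2$ be small. By Theorem 1, some $x\in P$ has $S(x)\ge h|x|$ and $f(x)\ge z^{IP}-\gamma n$. Then $|x|\ge\varepsilon n/2$, and Lemma 1 gives $H(x)\ge h|x|+cn$ with $c>0$ independent of $\gamma$.

Let $x^\infty$ attain $z^\infty$ and put $x'=(1-\theta)x+\theta x^\infty$. Since $H$ is concave and nonnegative, a small $\theta>0$, also independent of $\gamma$, gives $H(x')\ge(h+c/2)|x'|$. Moreover, $f(x')\ge z^{IP}+(\theta\varepsilon-\gamma)n$. Apply Theorem 2 with accuracy $\gamma$, where $\gamma\le\min\{c/2,\theta\varepsilon/3\}$. □

For homogeneous pools the two programs can be solved as the average degree grows. With $\psi$ as in Lemma 1, define for $\lambda>0$
$$\theta(\lambda)=\max\{\theta\in[0,1]:\psi(\theta)\le\lambda\theta\}.$$
Then $0<\theta(\lambda)\le2\lambda$, and $\theta(\lambda)=1$ exactly when $\lambda\ge1$.

**Corollary 3.** *Suppose that there is one type, that $\kappa=d$, and that $f$ counts transplants. Fix $\lambda,\varepsilon>0$ and let $h\to\ln d-\lambda$. If $d$ is a sufficiently large constant, then whp*
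$$z^{LP}\ge(1-\varepsilon)n\qquad\text{and}\qquad|z^{IP}-\theta(\lambda)n|\le\varepsilon n.$$
*In particular, $z^{LP}/z^{IP}$ can exceed any given constant whp.*

*Proof.* Write $o_d(1)$ for quantities that tend to zero as $d\to\infty$. Implied constants in this proof are absolute.

Let node $u$ have out-degree $d_u\ge1$. For a probability vector $(p_v)$ on its out-arcs, Pinsker's inequality gives $-\sum p_v\ln p_v+\sum p_v^2\le\ln d_u+1/d_u$. Use this in (1), together with $\psi(t)\le t^2$ and the convexity of $\psi$. Whp, every $x\in P$ satisfies
$$S(x)\le\sum_{u:\,d_u\ge1}s_u\Big(\ln d_u+\frac1{d_u}\Big)-\sum_u\psi(s_u)\le|x|\ln d-n\,\psi(|x|/n)+o_d(1)n.$$
So $S(x)\ge h|x|$ forces $|x|\le(\theta(\lambda)+o_d(1))n$. Theorem 1 gives the upper bound on $z^{IP}$.

For the lower bounds, let $\zeta=d^{-1/3}$. Take independent random digraphs $D_1,D_2\subseteq D$ with average degrees $(1-\zeta)d$ and $\zeta d$. Put weight $1/d$ on each arc of $D_1$ whose ends have in- and out-degrees at most $d$ in $D_1$. Whp this is a fractional matching of size $(1-O(\zeta))n$. It is therefore the mean of a random partial exchange $X$ that is independent of $D_2$.

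By deleting $O(\zeta)n$ arcs of $X$, partition all nodes into paths of at most $1/\zeta$ nodes each. The arcs of $D_2$ from ends to starts form a random digraph on these paths with average degree at least $\zeta^2d$. For large fixed $c$, a random digraph of average degree $c$ whp has a cycle that misses at most a fraction $3e^{-c}$ of its nodes (Krivelevich et al. 2013). So whp the paths can be closed into a cycle at the loss of another $O(\zeta)n$ arcs.

Average over $X$, using the empty exchange in the $o(1)$ fraction of cases where closing fails. Whp this gives $x\in P$ with mass $(1-O(\zeta))n$ on arcs where $x_a\le1/d$. Hence $|x|=(1-o_d(1))n$ and $H(x)\ge(\ln d-o_d(1))|x|$. Theorem 2 gives the bound on $z^{LP}$.

Finally, (1) gives $S(\theta x)\ge\theta H(x)-n\psi(\theta)$. For each fixed $0<\theta<\theta(\lambda)$ and large $d$, this is at least $h|\theta x|$. Theorem 1 gives the lower bound on $z^{IP}$. □

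## 6. Conclusions

In a sparse random pool, a cycle cap $K$ of order $\ln n$ amounts to a requirement of $(\ln n)/K$ units of entropy per transplant. With Bethe entropy, this requirement describes what can be achieved on any fixed number of bounded arc-linear criteria at once. With Shannon entropy, it describes the bound at the root of a branch-and-price tree.

Glorie et al. (2014) often found optimal solutions at that root, in denser pools with small caps. Corollaries 2 and 3 show that such tightness does not extend to sparse pools with long cycles. There the convex program of Theorem 1 is asymptotically exact, whereas the cycle formulation can be wrong by an arbitrarily large factor.

Our results are asymptotic and give no error bounds at present pool sizes. They do not cover fixed caps in denser pools, or chains that serve a linear number of patients. Whether the exchanges guaranteed by Theorem 1(b) can be found in polynomial time remains open.
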